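# Detecting hidden structures in unknown materials: one static loading experiment determines the shapes and the constitutive laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voids and inclusions can be imaged from the surface response of a body to one static load when its materials are known. Here we prove that, for typical loads and shapes, the materials need not be known. We work in three-dimensional finite elasticity with real-analytic, possibly anisotropic, stored-energy functions. One explicit and arbitrarily faint texture, added to any smooth traction, makes the surface displacement determine the whole stored-energy function of the matrix. If the hidden boundaries are textured too, as typical surfaces of finite smoothness are, the same measurement determines the number and shapes of all voids, rigid inclusions and deformable inclusions. For almost all values of the linear moduli, it also determines the whole nonlinear law of each buried inclusion, at every sufficiently small load amplitude. Under gravity, voids are determined without any texture on their boundaries.

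---

A static test is one of the simplest ways to look inside a solid. Mowlavi and Kamrin [1] showed numerically that one such test reveals voids and inclusions of unknown number and shape. They take all constitutive laws as known, call this a general limitation of the single-loading setup, and suggest multiple loadings as the remedy. They also sketch a uniqueness proof for voids and rigid inclusions. That proof does not cover deformable inclusions. It also needs a traction-free region to be stress-free, which fails at finite strain, as an everted shell shows [2].

In linear elasticity with known moduli, one measurement determines a void [3,4]. For scalar conduction with known conductivities, the exterior field cannot be continued through a non-analytic interface, and this yields uniqueness for such inclusions [5,6]. A similar principle holds in scattering [7]. For unknown conductivities, Harrach [8] and Alberti, Sanna and Santacesaria [9] recently proved that one generic current suffices in classes built from finite-dimensional families. Piecewise constant anisotropic elasticity tensors have been determined from the full local displacement-to-traction map [10], and certain nonlinear Lamé laws from families of loads [11].

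In the present paper, the laws and the shapes both range over infinite-dimensional classes, and there is only one load. The mechanism is that a textured load or interface makes the local state of the solid oscillate in so many directions that it obeys no nontrivial analytic relation. Two materials that respond alike at the states actually visited must then respond alike at every state.

Several ingredients are borrowed. Probing a boundary at high frequency goes back to Kohn and Vogelius [12], and packing many probes into one signal appears in [13]. Beretta and Vogelius [14] used a corner to recover an analytic nonlinearity from one measurement. We use the Stroh formalism [15] in Hamiltonian form [16], and the recovery of linear moduli from a curved surface follows [10].

## Results

### Problem formulation

Let $GL^+$ be the set of $3\times3$ matrices with positive determinant. A *law* is a real-analytic function $W:GL^+\to\mathbb R$ such that:

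1. $W(OF)=W(F)$ for all rotations $O$, $W(I)=0$, $DW(I)=0$, and the elasticity tensor $C=D^2W(I)$ is positive definite on symmetric matrices;
2. $D^2W(F)[a\otimes n,a\otimes n]>0$ for all $F$ and all $a,n\neq0$;
3. $W(F)\to\infty$ as $\det F\to0$, and $W(F)/|F|\to\infty$ as $|F|\to\infty$.

Fix an integer $m\ge0$, as large as desired, and a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected boundary. A *specimen* contains finitely many *defects*, which are $C^{m+1,1/2}$ domains with disjoint closures in $\Omega$. The rest of $\Omega$ is a connected open set $\mathcal B$, the *matrix*, with a law $W_0$. Each defect is a void, a rigid inclusion, or an elastic inclusion with its own law, different from $W_0$.

An *equilibrium* is a continuous deformation $y$ of the matrix and inclusions, with $\det\nabla y>0$, that satisfies
$$\operatorname{div}DW(\nabla y)+b=0\tag{1}$$
in each elastic phase. The constant body force $b$ is zero except in Theorem 2. The traction vanishes on voids and is continuous across elastic interfaces, and $y$ is a rigid motion on each rigid inclusion.

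The *measurement* consists of $y$ and the traction $g=DW_0(\nabla y)n$ on two arbitrarily small patches of $\partial\Omega$:

- a smooth graph $\Sigma$, on which $g$ is textured in the sense defined below;
- a patch $\Sigma_0$, on which the surface and the values of $y$ are analytic.

Analytic data are also assumed in [1]. At small strain, any flat piece under uniform or zero traction can serve as $\Sigma_0$ [17]. We require $y$ to be $C^{m+1,1/2}$ in each phase, up to the defects and the two patches. Nothing is assumed about how the rest of $\partial\Omega$ is loaded or held.

### Textured loads and shapes

A scalar or vector function $f\in C^{l,1/2}$ of two variables is *textured of order $l$* if the following holds at a dense set of points $z_0$. For every unit $\xi\in\mathbb R^2$ and every basis vector $e$ of the target, there are $r_k\to0$, $c\ne0$ and $\theta$ such that
$$\frac{\nabla^lf(z_0+r_kz)-\nabla^lf(z_0)}{\sqrt{r_k}}\longrightarrow c\,\big[\cos(\xi\cdot z+\theta)-\cos\theta\big]\,e\otimes\xi^{\otimes l}\tag{2}$$
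locally uniformly. In words, ripples of every direction appear under magnification. An example is
$$w(z)=\sum_{k\ge1}(k!)^{-l-1/2}\cos(k!\,\xi_k\cdot z)\,e_{i_k},\tag{3}$$
where the pairs $(\xi_k,i_k)$ accumulate at every possible pair. Textured functions are also typical in the sense of Baire category (see Materials and methods).

The traction on $\Sigma$ is taken to be textured of order $m$ in graph coordinates. A defect is *textured* if every open part of its boundary contains a graph $x_3=\varphi(x_1,x_2)$ with $\varphi$ textured of order $m+1$. Here we allow a rotation permuting the coordinate axes, and ask that $|\nabla\varphi|\le2$ and that the defect lie above the graph.

### Identification of shapes and materials

The main result involves a fixed set $\mathcal E$ of exceptional pairs of elasticity tensors. It has measure zero among all pairs, and also among isotropic pairs.

**Theorem 1.** *Let two specimens be in equilibria with the same measurement. Assume that $\Sigma$ has a point of nonzero Gauss curvature, or that both matrices are isotropic.*

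*(i) The two matrix laws agree on all of $GL^+$.*

*(ii) If the defects of the first specimen are textured, they are contained in those of the second. If the defects of both are textured, they coincide, and none is a void in one specimen and rigid in the other.*

*(iii) Let the defects of both be textured. Let $\mathcal I$ be an elastic inclusion of the first specimen, with law $W_1$ and $(C_0,C_1)\notin\mathcal E$. Then $\mathcal I$ is an elastic inclusion of the second specimen, with the same law on all of $GL^+$, in either of the following cases:*

- *(a) $|\nabla y-I|<\varepsilon$ in a neighborhood of $\overline{\mathcal I}$ in the first specimen, where $\varepsilon>0$ depends only on $W_0$, $W_1$ and $\mathcal I$;*
- *(b) at some point of $\partial\mathcal I$, the normal and the matrix-side value of $\nabla y$ lie outside a closed null set $\mathcal Z\subset S^2\times GL^+$ that depends only on $W_0$ and $W_1$.*

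In particular, two textured specimens with the same measurement are identical if all their elastic inclusions satisfy the hypotheses of (iii). Parts (i), (ii) and (iii)(b) allow arbitrarily large strains. In (iii), the higher-order elastic constants and the competing law are unrestricted.

The next result removes the texture from the hidden boundaries.

**Theorem 2.** *Let $m\ge1$ and $b\ne0$. Let two specimens that contain only voids be in equilibria with the same measurement. Assume that $\Sigma$ has a point of nonzero Gauss curvature, or that both matrices are isotropic. Then they have the same law and the same voids.*

The proofs are in the Supplementary information.

### Prototypical examples

**Neo-Hookean cube.** For $\mu>0$ and $\lambda\ge0$, the function
$$W=\tfrac\mu2(|F|^2-3)-\mu\log\det F+\tfrac\lambda2(\det F-1)^2$$
is a law. Pull a cube of this material by a uniform traction, and add a small multiple of (3), smoothly cut off to one spot. By Theorem 1, no other isotropic matrix reproduces the measurement, whatever is hidden inside it.

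**Uniform traction alone.** The condition on the load cannot simply be dropped. Let $W_0$ be a sum of ten linearly independent laws, and fix $F$. Their ten stresses at $F$ are linearly dependent, so a small change of weights gives a law $W_1\ne W_0$ with $DW_1(F)=DW_0(F)$. Under the traction $DW_0(F)n$, the map $y=Fx$ is then an equilibrium for inclusions of law $W_1$ of every shape.

## Discussion

Known materials and repeated loading are not needed for identifiability in the typical case. An inclusion that is never touched and barely strained reveals its response to every finite strain, because its own boundary supplies the variety of local states that repeated loading would otherwise provide.

These are uniqueness theorems for exact data. They use arbitrarily fine scales and analytic continuation, and give no stability estimate. Incompressible and non-analytic laws are not covered, nor are the shapes and laws of inclusions with analytic faces, such as spheres and cubes. We do not know whether the exceptional sets in (iii) are necessary.

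## Materials and methods

### Explicit textures

The series (3) is lacunary, so $w\in C^{l,1/2}$. In (2), take $r_k=1/k!$ along a subsequence on which $\xi_k\to\xi$, $e_{i_k}=e$, and the phases $k!\,\xi_k\cdot z_0$ converge modulo $2\pi$. The $k$th term gives the required limit. The other terms contribute at most
$$|z|\sum_{j<k}\sqrt{j!/k!}+2\sum_{j>k}\sqrt{k!/j!}\longrightarrow0 .$$

For smooth $f_0$ and smooth scalar $\chi$, the function $f_0+\chi w$ is therefore textured where $\chi\ne0$. To texture a smooth closed surface, cut it into small triangular graphs and add $\chi w$ on each, with $\chi$ small, positive inside and flat at the edges.

### Typical textures

Give the closed unit ball of $C^{l,1/2}$ on a disk the $C^l$ metric, in which it is complete. As norm we use the maximum of the $C^l$ norm and the Hölder seminorm. Fix a small $c>0$ and $\theta=0$. Given $z_0,\xi,e$ and an integer $j$, consider the functions for which the two sides of (2) differ by less than $1/j$ on $|z|\le j$, for some $r<1/j$. This set is open.

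It is also dense. Approximate by a smooth function of norm less than one, and add $r^{l+1/2}\phi((z-z_0)/r)$, where $\phi$ is a cut-off plane wave of seminorm at most $1/2$. The Hölder quotient of the smooth part is $O(r^{1/4})$ at distances below $\sqrt r$, and that of the added part is $O(r^{1/4})$ at larger distances. The sum thus stays in the ball for small $r$. Intersecting over $e$, $j$ and countable dense sets of $z_0,\xi$ shows that textured functions are residual.

---

# Supplementary information

## I. Uniqueness of solutions

### A. Useful lemmas

The first three lemmas are classical.

**Lemma 1 (analyticity [17]).** A $C^{1,1/2}$ weak solution of (1) is analytic in the interior, and up to any analytic boundary piece on which its values are analytic.

**Lemma 2 (surface impedance [15]).** Let $\mathbb A$ be a symmetric strongly elliptic tensor, with acoustic tensor $Q(\zeta)v=\mathbb A(v\otimes\zeta)\zeta$. Let $|n|=1$ and $0\ne\tau\perp n$. Each $v\in\mathbb C^3$ is the value $f(0)$ of a unique solution $\mathsf v=e^{i\tau\cdot x}f(x\cdot n)$ of $\operatorname{div}\mathbb A\nabla\mathsf v=0$ that decays as $x\cdot n\to+\infty$. Set $Z_{\mathbb A}(n,\tau)v=-(\mathbb A\nabla\mathsf v(0))n$.

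The matrix $Z_{\mathbb A}$ is Hermitian and analytic in $(\mathbb A,n,\tau)$. It is positive definite if $\mathbb A$ is a positive definite elasticity tensor. Its derivative in a symmetric direction $\mathbb B$ satisfies
$$Z_{\mathbb A}'[\mathbb B]\,v\cdot\bar v=\int_0^\infty\mathbb B[\nabla\mathsf v,\overline{\nabla\mathsf v}]\,d(x\cdot n).\tag{S1}$$
Moreover,
$$\big(Z_{\mathbb A}(n,\tau)+Z_{\mathbb A}(-n,\tau)\big)^{-1}=\frac1{2\pi}\int_{\mathbb R}Q(\tau+\sigma n)^{-1}d\sigma,\tag{S2}$$
since both sides give the displacement of a plane loaded by an oscillating sheet of force.

**Lemma 3 (Funk [18]).** An even smooth function on $S^2$ is determined by its integrals over great circles.

### B. Setup

**Hamiltonian form.** Let a phase with law $W$ lie on one side of a graph $x_3=\varphi(x')$. Put $p=\nabla\varphi$ and $\nu=e_3-p$, viewing vectors of $\mathbb R^2$ as horizontal. To a deformation gradient $F$ we associate the *state* $U=(P,t)\in\mathbb R^9$, where
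$$Pe_\alpha=F(e_\alpha+p_\alpha e_3)\quad(\alpha=1,2),\qquad t=DW(F)\nu .$$
The state is continuous across a bonded interface, and on $\Sigma$ it is given by the measurement.

Fix $p$ and a matrix $P$ of rank two. As a function of $a=Fe_3$, the energy is defined on a half-space, has gradient $t$ and positive definite Hessian, is superlinear, and blows up at the boundary. Hence $F\mapsto U$ is an analytic diffeomorphism onto the connected set $\mathcal U=\{\operatorname{rank}P=2\}$. The partial Legendre transform $H(p,U)=t\cdot a-W(F)$ is analytic on $\mathbb R^2\times\mathcal U$, and its gradient in $U$ is
$$DH=\big(-DW(F)e_1,\,-DW(F)e_2,\,Fe_3\big).\tag{S3}$$

For $\xi\in\mathbb R^2$ set $J(\xi)(P,t)=(t\otimes\xi,P\xi)$. For $\xi\ne0$, its range $\mathcal V(\xi)$ has dimension six. For two independent vectors $\xi$, the ranges span $\mathbb R^9$ and the kernels meet only in $0$. In the coordinates $z=(x',x_3-\varphi(x'))$, equation (1) and the symmetry of mixed derivatives give
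$$\partial_3U=\sum_{\alpha=1,2}J(e_\alpha)\,\partial_\alpha\big[DH(p,U)\big]-(0,b).\tag{S4}$$

**Decaying waves.** Let $N(\xi)$ be the restriction of $J(\xi)D^2H$ to $\mathcal V(\xi)$. The linearized equation for waves proportional to $e^{i\xi\cdot z'}$ is $\partial_3s=iNs$. By strong ellipticity, $N$ has no real eigenvalue. Let $\mathcal S^+(\xi)$ and $\mathcal S^-(\xi)=\overline{\mathcal S^+(\xi)}$ be its spectral subspaces for the upper and lower half-planes. They describe waves decaying upward and downward, respectively.

Let $T$ be the real operator on $\mathcal V(\xi)$ that equals $\pm i$ on $\mathcal S^\pm$. It is analytic in $(p,U)$, and
$$T=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(\sigma-N)^{-1}d\sigma,\qquad\mathcal S^\pm=\{\pm T\rho+i\rho:\rho\in\mathcal V(\xi)\}.\tag{S5}$$
In particular, $\mathcal S^\pm$ contains no nonzero real vector. Also $\mathcal S^+=\{(iv\otimes\xi,-Zv):v\in\mathbb C^3\}$, where
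$$Z(p,U,\xi)=|\nu|\,Z_{D^2W(F)}(\nu/|\nu|,\tilde\xi)$$
and $\tilde\xi$ is the orthogonal projection of $\xi$ on the tangent plane.

**Blow-ups.** Fix a point $z_0$ of the graph, a unit $\xi$, and a sequence $r_k\to0$. For $f\in C^{m,1/2}$, the Arzelà–Ascoli theorem gives a subsequence along which
$$\dot f(z)=\lim_k r_k^{-1/2}\big[\partial_\xi^mf(z_0+r_kz)-\partial_\xi^mf(z_0)\big]$$
exists locally uniformly, with $|\dot f|\le C|z|^{1/2}$. If $f\in C^{m+1}$, then $\dot f=0$. If $R$ is smooth, then $R(f)$ has blow-up $DR(f(z_0))\dot f$, because all other terms in the increment are $O(r_k)$. Below, coefficients are frozen at $z_0$, and hats denote the Fourier transform in $z'$.

**Lemma 4.** Let the phase occupy $\pm z_3>0$, and put $s=\dot U-J(\dot p)DH$. On $\eta\ne0$, the distribution $\hat s(\eta,0)$ takes values in $\mathcal S^\pm(\eta)$.

*Proof.* By (S3), varying $p$ by $\dot p$ at fixed $F$ changes $U$ by $J(\dot p)DH$ and leaves $DH$ unchanged. The blow-up of $DH(p,U)$ is therefore $D^2H\,s$. The body force disappears in the limit, and $\dot p$ does not depend on $z_3$. So (S4) gives
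$$\partial_3s=\sum_\alpha J(e_\alpha)D^2H\,\partial_\alpha s .$$
The $P$-part of $s$ is curl-free in $z'$. Hence $\hat s$ takes values in the complexification of $\mathcal V(\eta)$, and $\hat s(\cdot,0)=e^{-iz_3N}\hat s(\cdot,z_3)$.

Project this identity on $\mathcal S^\mp$, pair it with a test function compactly supported in $\eta\ne0$, and let $z_3\to\pm\infty$. The projected exponential decays exponentially with all its $\eta$-derivatives, while $\hat s$ grows at most polynomially. So the projection of $\hat s(\cdot,0)$ vanishes. ∎

Near the frequency $\xi$, the bracket in (2) has as Fourier transform a nonzero multiple of the Dirac mass $\delta_\xi$. We use this repeatedly.

**Lemma 5 (no analytic relations).**

(a) Let $R(z',U)$ be smooth, and analytic in $U\in\mathcal U$. If $R(z',U(z'))=0$ on $\Sigma$, then $R\equiv0$.

(b) Two specimens with the same measurement have the same $Z(p,U,\xi)$ for every slope $p$ of $\Sigma$, every $U\in\mathcal U$ and every $\xi\neq0$.

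(c) Let $\Gamma$ be a textured graph and $R(x,p)$ be analytic for $x$ near $\Gamma$ and $p\in\mathbb R^2$. If $R(x,\nabla\varphi)=0$ on $\Gamma$, then $R\equiv0$ near $\Gamma$.

*Proof.* Place the specimen above $\Sigma$. Since $\Sigma$ is smooth, $\dot p=0$. Since $t=-|\nu|g$, the function $t$ is textured. At a point where (2) holds, each unit $\xi$ and basis vector $e$ thus give a blow-up that satisfies, for $\eta$ near $\xi$,
$$\widehat{\dot U}=(i\hat v\otimes\eta,\,-Z(\eta)\hat v),\qquad Z(\eta)\hat v=c\,e\,\delta_\xi,\quad c\ne0 .$$

For an open dense set of directions $\xi$, the rank of $Z$ is constant near $\xi$. If it were less than three, there would be a smooth nonvanishing row vector $\ell(\eta)$ with $\ell Z=0$. This would give $\ell(\xi)e=0$ for every $e$, which is impossible. So $Z(\xi)$ is invertible, and $\widehat{\dot U}$ is a vector multiple of $\delta_\xi$ near $\xi$. As $e$ varies, these vectors span $\mathcal S^+(\xi)$.

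(a) We may take $R$ real. Blowing up the relation gives $R_U\cdot\dot U=0$ on $z_3=0$. Thus $R_U$ annihilates $\mathcal S^+(\xi)$ and its conjugate, hence $\mathcal V(\xi)$, for a dense set of $\xi$. So $R_U(z',U(z'))=0$ at a dense set of points, and everywhere by continuity. Iterating, all derivatives of $R$ in $U$ vanish at $U(z')$, and $R\equiv0$ by analyticity.

(b) The two specimens have the same $\dot U$ on $z_3=0$. They therefore have the same $\mathcal S^+(\xi)$, and the same $Z$, at a dense set of points and directions. Use continuity, and apply (a) to the difference of the two matrices $Z$.

(c) The map $z'\mapsto(z',\varphi(z'))$ is $C^{m+1}$, so blowing up gives $R_p\cdot\xi=0$ for all $\xi$. Iterating, $R(x,p)=0$ for all $x\in\Gamma$ and all $p$. Now let an analytic function $f(x)$ vanish on $\Gamma$. Then $\partial_\alpha f+p_\alpha\partial_3f$ vanishes on $\Gamma$ for $p=\nabla\varphi$, hence for all $p$. So $\nabla f=0$ on $\Gamma$, and iteration gives $f\equiv0$. Apply this to $f=R(\cdot,p)$. ∎

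### C. Proof of Theorem 1(i)

Let the two matrix laws be $W$ and $W'$. Lemma 5(b) at the undeformed state gives $Z_C(n,\tau)=Z_{C'}(n,\tau)$ for every inward normal $n$ of $\Sigma$. We show below that this forces $C=C'$.

Granting this, suppose that $W\ne W'$. By frame indifference, the lowest term in the Taylor series of $W-W'$ at $I$ is $\Psi(\operatorname{sym}(F-I))$, with $\Psi\neq0$ homogeneous of degree $k\ge3$. Let $F=I+\varepsilon E$ with $E$ symmetric, and let $F'$ be the gradient that has the same state for the law $W'$. Then $F'-F=O(\varepsilon^{k-1})$, so
$$D^2W(F)-D^2W'(F')=\varepsilon^{k-2}D^2\Psi(E)+O(\varepsilon^{k-1}).$$
These two tensors have equal impedances by Lemma 5(b). Letting $\varepsilon\to0$ gives
$$Z_C'[D^2\Psi(E)](n,\tau)=0\quad\text{for all }E\text{ and all }\tau\perp n.\tag{S6}$$
It remains to prove, in each case, that $C=C'$ and that (S6) implies $\Psi=0$.

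#### 1. Curved patch

The normals of $\Sigma$ fill an open set, so by analyticity both impedance identities hold for all $(n,\tau)$. For $|\tau|=1$, the integral in (S2) is half the integral of $Q^{-1}$ over a great circle. Lemma 3 then shows that $C$ and $C'$ have the same acoustic tensor. Likewise, differentiating (S2) and using (S6) gives $Q^{-1}Q_{\mathbb B}Q^{-1}=0$, where $Q_{\mathbb B}$ is the acoustic tensor of $\mathbb B=D^2\Psi(E)$.

A tensor $\mathbb B_{ijkl}$ with the elastic symmetries and zero acoustic tensor is symmetric in $i,j$ and antisymmetric in $j,l$. It therefore vanishes. So $C=C'$ and $\Psi=0$.

#### 2. Isotropic matrices

For orthonormal $\tau,n$, write
$$\zeta=\tau+in,\qquad \zeta\otimes\zeta=A_1+iA_2,\qquad A_0=\tau\otimes\tau+n\otimes n,\tag{S7}$$
with $A_1,A_2$ real. The wave $\zeta e^{i\zeta\cdot x}$ gives $Z_C\zeta=2\mu\zeta$, so $\mu=\mu'$. The decaying wave with trace $\bar\zeta$ is not divergence-free: otherwise it would be harmonic and equal to $\bar\zeta e^{i\zeta\cdot x}$, which has nonzero divergence. By (S1), $Z_C\bar\zeta\cdot\zeta$ increases strictly with $\lambda$, so $\lambda=\lambda'$.

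Next, (S1) and (S6) for the first wave show that $\Psi(E+s_1A_1+s_2A_2)$ is harmonic in $(s_1,s_2)$. If $E$ is invariant under rotations about $\tau\times n$, this polynomial is also radial, hence constant. So the isotropic function $\Psi$ does not change when two eigenvalues vary with fixed sum, and $\Psi=c(\operatorname{tr}E)^k$. The second wave now gives $c=0$. ∎

### D. Proof of Theorem 1(ii)

Let $\mathcal G$ be the component of $\mathcal B\cap\mathcal B'$ adjacent to $\partial\Omega$. By (i), $y$ and $y'$ solve the same equation there. By Lemma 1 they are analytic up to $\Sigma_0$. They have the same values and states on $\Sigma_0$, hence the same gradients, and by ellipticity the same Taylor series. Thus
$$y=y'\quad\text{in }\mathcal G.\tag{S8}$$

Suppose that $\mathcal G\ne\mathcal B'$. Since $\mathcal B'$ is connected, it contains a point of $\partial\mathcal G$, which must lie on a defect of the first specimen. Near this point, $y'$ continues $y|_{\mathcal B}$ analytically across a textured graph $\Gamma$. We rule this out for each kind of defect.

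#### 1. Void

The function $DW_0(\nabla y'(x))(e_3-p)$ vanishes on $\Gamma$ for $p=\nabla\varphi$. By Lemma 5(c), the stress vanishes near $\Gamma$, and so throughout $\mathcal B$. This contradicts $g\not\equiv0$.

#### 2. Rigid inclusion

Here $y'$ agrees with a rigid motion on $\Gamma$. By Lemma 5(c), $y$ is rigid near $\Gamma$, and so throughout $\mathcal B$. Again this contradicts $g\not\equiv0$.

#### 3. Elastic inclusion

Use the index $0$ for the matrix and $1$ for the inclusion. The matrix-side gradient is $C^{m+1}$ along $\Gamma$, so $\dot U=J(\dot p)DH_0$ on $z_3=0$. Lemma 4, applied in the inclusion to a ripple of direction $\xi$, gives
$$J(\xi)D(H_0-H_1)\in\mathcal S_1^+(\xi).$$
This vector is real, so it vanishes. As $\xi$ is arbitrary, $DH_0=DH_1$ on a dense subset of $\Gamma$, hence on $\Gamma$.

By (S3) and the continuity of $U$, the two sides then have the same gradient and the same stress. In other words, $DW_1(\nabla y')=DW_0(\nabla y')$ on $\Gamma$. By Lemma 5(c) and analyticity, $DW_1(\nabla y)=DW_0(\nabla y)$ throughout $\mathcal B$, and so on $\Sigma$. Lemma 5(a) now gives $W_1=W_0$, which is excluded.

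#### 4. Conclusion

We have shown that $\mathcal B'=\mathcal G\subset\mathcal B$. If the defects of both specimens are textured, then $\mathcal B=\mathcal B'$ by symmetry.

Suppose finally that the boundary of a defect is both traction-free and rigidly displaced. Its state, and hence $\nabla y$, is then that of the rigid motion. Extending $y$ into the defect by this motion gives a $C^{1,1/2}$ solution of the matrix equation. By Lemma 1 it is rigid throughout $\mathcal B$, which is impossible. ∎

### E. Proof of Theorem 1(iii)

By (ii) and (S8), the two specimens have the same state on each textured graph $\Gamma\subset\partial\mathcal I$. We work in the axes of $\Gamma$. There are finitely many choices of axes, and the sets $\mathcal Z$ and $\mathcal E$ are the unions of those constructed for each choice.

#### 1. Response to a ripple

Put $\Delta_\xi(p,U)=\det(T_0+T_1)$. By (S5), it is nonzero exactly when $\mathcal S_0^-\cap\mathcal S_1^+=\{0\}$. This holds at undeformed states, where both impedances are positive definite. Where $\Delta_\xi\ne0$, define $\rho$ and $u$ by
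$$(T_0+T_1)\rho=J(\xi)D(H_0-H_1),\qquad u=J(\xi)DH_0-T_0\rho+i\rho .\tag{S9}$$
Then $u$ is the unique vector with $u-J(\xi)DH_0\in\mathcal S_0^-$ and $u-J(\xi)DH_1\in\mathcal S_1^+$. Apply Lemma 4 on both sides of $\Gamma$, using the smooth splitting $\mathcal S_0^-\oplus\mathcal S_1^+$ near $\xi$. For a ripple of direction $\xi$, this gives
$$\big(\widehat{\dot p},\widehat{\dot U}\big)=c\,(\xi,u)\,\delta_\xi\quad\text{near }\xi,\qquad c\ne0.\tag{S10}$$

Introduce the vector fields
$$X_\xi=\Delta_\xi^2\,(0,\rho),\qquad Y_\xi=\Delta_\xi^2\,(\xi,\operatorname{Re}u).$$
They are analytic on $\mathbb R^2\times\mathcal U$ and vanish where $\Delta_\xi=0$. Call a point *bad* if these fields and their iterated Lie brackets, over all unit $\xi$, do not span $\mathbb R^{11}$ there. Let $\mathcal Z$ be the set of bad points with $|p|\le2$, expressed through the normal and the matrix-side gradient.

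Suppose that a real-analytic function $R(p,U)$ vanishes along $\Gamma$. Blowing up and separating real and imaginary parts in (S10) shows that $X_\xi R$ and $Y_\xi R$ also vanish along $\Gamma$. So do all iterated derivatives of $R$ along these fields. At a point that is not bad, the whole Taylor series of $R$ therefore vanishes.

Under hypothesis (b), some $\Gamma$ contains such a point, because $\mathcal Z$ is closed and the graphs are dense in $\partial\mathcal I$. For this graph,
$$R=0\text{ along }\Gamma\quad\Longrightarrow\quad R\equiv0\text{ on }\mathbb R^2\times\mathcal U.\tag{S11}$$

#### 2. The competing material

If $\mathcal I$ were a void of the second specimen, then $t=0$ along $\Gamma$. If it were rigid, then $|Pe_1|^2=1+p_1^2$. Both contradict (S11).

So $\mathcal I$ is elastic, with some law $W_2$. Lemma 4 and (S10) give $u-J(\xi)DH_2\in\mathcal S_2^+$, that is,
$$(T_0+T_2)\rho=J(\xi)D(H_0-H_2).\tag{S12}$$
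Multiplied by $\Delta_\xi^2$, this is an analytic relation along $\Gamma$. By (S11), it holds wherever $\Delta_\xi\ne0$. We use it at $p=0$, near the undeformed state $U_*$. There $\rho(U_*)=0$, and we write $K=D\rho(U_*)$.

*Linear moduli.* Differentiating (S9) and (S12) at $U_*$ gives
$$(T_0+T_j)K=J(\xi)(D^2H_0-D^2H_j),\qquad j=1,2.\tag{S13}$$
Restrict to $\mathcal V(\xi)$ and define
$$\Lambda=N_0-(T_0+i)K=N_j+(T_j-i)K .$$
A row vector with $\ell T_0=-i\ell$ satisfies $\ell\Lambda=\ell N_0$. So $\Lambda$ has three eigenvalues in the lower half-plane, counted with multiplicity. A row vector with $\ell T_j=i\ell$ satisfies $\ell\Lambda=\ell N_j$. These latter vectors form a three-dimensional invariant space with eigenvalues in the upper half-plane, which must be the whole upper spectral subspace of $\Lambda$.

That space does not depend on $j$. As $T_j$ is real, $T_1=T_2$ at $U_*$. Then (S13), for all $\xi$, gives $D^2H_1=D^2H_2$ at $U_*$.

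*Higher orders.* Suppose that $H_2\ne H_1$ at $p=0$. The lowest Taylor term $\Phi(V)$ of $(H_2-H_1)(U_*+V)$ then has degree $k\ge3$. Subtracting (S9) from (S12) and keeping the terms of degree $k-1$ gives
$$J(\xi)D\Phi(V)+T'[D^2\Phi(V)]\,KV=0\quad\text{for all }V,\xi,\tag{S14}$$
where $T'$ is the derivative of $T$ with respect to the Hessian, taken at $D^2H_1(U_*)$.

The left side is linear in $\Phi$, with coefficients that depend only on $(C_0,C_1)$, analytically. Let $d_k(C_0,C_1)$ be its Gram determinant on homogeneous polynomials of degree $k$, for the $L^2$ norm over $|V|=|\xi|=1$. If $C_1=C_0$, then $K=0$, and (S14) forces $D\Phi=0$. So the analytic function $d_k$ is not identically zero, either on the convex set of all pairs or on that of isotropic pairs.

We include in $\mathcal E$ the countably many null sets $\{d_k=0\}$. Outside them, (S14) gives $\Phi=0$. Thus $H_2=H_1$, and $W_2=W_1$ by Legendre duality.

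#### 3. The bad set is small

**Lemma 6.** For all pairs $(C_0,C_1)$ outside a null set, which is also null among isotropic pairs, there is $\varepsilon_0(W_0,W_1)>0$ with the following property. No point with $|p|\le2$ and $0<\operatorname{dist}(F,SO(3))<\varepsilon_0$ is bad, where $F$ is the matrix-side gradient.

*Proof.* **Reduction to linear fields.** Use $(p,F)$ as coordinates, and let $L=\partial F/\partial U$. Near $SO(3)$, the factor $\Delta_\xi^2$ does not vanish and can be dropped without changing the span of the brackets. The fields become $(0,L\rho)$ and $(\xi,-LT_0\rho)$, and $\rho=0$ on $SO(3)$.

Put $F=I+\varepsilon B$ and let $\varepsilon\to0$. In the variables $(p,B)$, the fields converge with all derivatives to fields $X_\xi^0,Y_\xi^0$ whose $B$-components are linear in $E=\operatorname{sym}B$. These depend only on $(C_0,C_1)$, analytically. By frame indifference and compactness of $\{|p|\le2,\ |E|=1\}$, it suffices to show that the limit fields have no bad point with $E\ne0$.

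Their bad points are the common zeros of the determinants $\det(V_1,\dots,V_{11})$, with each $V_j$ in the Lie algebra they generate. These determinants are homogeneous polynomials in $E$, and we allow $E$ to be complex. For $X$ in the Lie algebra,
$$X\det(V_1,\dots,V_{11})=\sum_j\det(\dots,[X,V_j],\dots)+(\operatorname{div}X)\det(V_1,\dots,V_{11}).$$
By analyticity, the bad set is therefore invariant under the flows of the fields, as in [19]. The flows of $Y_\xi^0$ carry any $p$ to $0$ and preserve the condition $E\ne0$. So it suffices to treat $p=0$.

**Reduction to one example.** Suppose that one isotropic pair has no complex bad point with $p=0$ and $E\ne0$. By the Nullstellensatz, multiples of finitely many determinants span all homogeneous polynomials of some degree. This is a maximal-rank condition on a matrix that is analytic in $(C_0,C_1)$. It then holds almost everywhere, among all pairs and among isotropic ones.

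Take $C_0$ isotropic and $C_1E=C_0E+hE$. Dividing $X^0_\xi$ by $h$ does not change the bad set. By compactness of complex projective space, it suffices to treat the limits of $X_\xi^0/h$ and $Y_\xi^0$ as $h\to0$.

**The limit fields.** The second limit is $(\xi,0)$. By (S9), the first is $(0,-\frac12LT_0J(\xi)q)$, where $q$ is defined by $q\cdot V=E:LV$. To evaluate it, let $Q$ be the acoustic tensor of $C_0$, and put
$$G(\eta)=Q(\eta)^{-1}E\eta\otimes\eta,\qquad G(\nu)=a\otimes\nu,\qquad E'=E-C_0(a\otimes\nu).$$
Then $E'\nu=0$, which gives $q=(E'e_1,E'e_2,a)$. Substitution in (S3) shows that
$$(\sigma-N_0)L^{-1}\big[G(\xi+\sigma\nu)-G(\nu)\big]=(a\otimes\xi,E'\xi)=J(\xi)q .$$
By (S5), the $B$-component of the first limit is thus a nonzero real multiple of
$$\Pi E=\frac\mu\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\big[G(\tau+\sigma n)-G(n)\big]d\sigma,\qquad n=\frac{\nu}{|\nu|},\quad\tau=\frac{\tilde\xi}{|\tilde\xi|}.$$
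Now $\mu Q(\eta)^{-1}=|\eta|^{-2}I-\kappa|\eta|^{-4}\eta\otimes\eta$, with $\kappa=(\lambda+\mu)/(\lambda+2\mu)\in(0,1)$. Integrating, in the notation (S7), we find
$$\Pi E=\Pi_1E+\tfrac\kappa2\operatorname{Re}\big[(\zeta\cdot E\zeta)\,\zeta\otimes\zeta\big],\qquad \Pi_1E=EA_1-\tfrac\kappa2\big[(E:A_0)A_1+(E:A_1)A_0\big].$$
Exchanging $\tau$ and $n$ reverses $\Pi_1$ and preserves the second term. Rotating them in their plane changes the phase of $\zeta$. Hence the complex span of the maps $\Pi$, over all $p$ and $\xi$, contains every $\Pi_1$ and every map
$$\Pi_\zeta E=(\zeta\cdot E\zeta)\,\zeta\otimes\zeta,\qquad\zeta\cdot\zeta=0 .$$

**The limit fields have no bad point with $E\neq0$.** If $E$ is not a multiple of $I$, then $\zeta\cdot E\zeta\ne0$ for all but finitely many null directions. So the matrices $\Pi_\zeta E$ span the traceless symmetric matrices.

The matrix $\Pi_1E$ has skew part $\frac12(EA_1-A_1E)$ and trace $(1-\kappa)E:A_1$, and the matrices $A_1$ span the traceless symmetric matrices. If $E$ is diagonal with distinct entries, off-diagonal choices give all skew parts, and a diagonal choice gives a nonzero trace with zero skew part. The values $\Pi E$ then span all matrices. Brackets with $(\xi,0)$ produce all derivatives in $p$, which by analyticity span the same space. So such an $E$ is not bad.

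By flow invariance, the bad values of $E$ form a complex algebraic cone $\mathcal N$ that does not depend on $p$. The Lie algebra of its stabilizer is a complex vector space containing each $\operatorname{sym}\Pi$, hence each $\Pi_\zeta$ and $\operatorname{sym}\Pi_1$.

If $\mathcal N$ contained a matrix that is not a multiple of $I$, the flows of the $\Pi_\zeta$ would fill an open part of a hyperplane $\operatorname{tr}E=\text{const}$. Then $\mathcal N$ would contain that hyperplane, including diagonal matrices with distinct entries, which is impossible. Finally, $\Pi_1I=(1-\kappa)A_1$ moves nonzero multiples of $I$ off their line. So $\mathcal N=\{0\}$. ∎

We add the null set of Lemma 6 to $\mathcal E$. The set $\mathcal Z$ is then closed and lies in finitely many proper analytic subsets, so it has measure zero. This completes case (b).

#### 4. Small strains

It remains to show that (a) implies (b) for small $\varepsilon$. If (b) fails, Lemma 6 shows that the matrix-side gradient is a rotation at every point of $\partial\mathcal I$. The inclusion is then traction-free.

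Compose $y$ with a rotation close to $I$, so that $v=y-x$ has symmetric mean gradient on $\mathcal I$. Korn's inequality gives
$$0=\int_{\mathcal I}DW_1(I+\nabla v):\nabla v\ \ge\ (c-C\varepsilon)\int_{\mathcal I}|\nabla v|^2,\qquad c>0.$$
For small $\varepsilon$, the boundary $\partial\mathcal I$ is thus rigidly displaced as well as traction-free. This was excluded in Section D.4. ∎

### F. Proof of Theorem 2

Sections B and C allow a constant body force. So the two laws agree, and (S8) holds.

The set $\mathcal K=\mathcal B\setminus\mathcal G$ has compact closure in $\Omega$. Its boundary lies in the void boundaries of the two specimens, so it has finite perimeter. At almost every point of its reduced boundary, its normal is normal to each void boundary through that point.

The traction of $y$ vanishes on the voids of the first specimen. Every other point of $\partial\mathcal K$ lies in $\overline{\mathcal G}$ and on a void of the second specimen. There $\nabla y=\nabla y'$, so the traction vanishes again. Integrating (1) over $\mathcal K$ by the Gauss–Green theorem gives $|\mathcal K|\,b=0$, so $\mathcal K$ has zero volume.

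The part of $\mathcal B$ inside the voids of the second specimen is an open subset of $\mathcal K$, so it is empty. Exchanging the two specimens shows that their voids coincide. ∎
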